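# Nearly Logarithmic Approximation for Requirement Cut on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The *requirement cut* problem asks for a cheapest set of edges in an $n$-vertex graph whose removal breaks each of $g$ vertex groups $X_i$ into at least $r_i$ components. Let $R=\max_i r_i$. For every fixed $\varepsilon>0$, we give a randomized polynomial time $O(\log^{\varepsilon} n\cdot\log(gR))$ approximation algorithm on planar graphs. With polynomially many groups this is $O(\log^{1+\varepsilon}n)$. The previous bound was $O(\log^2 n)$, and the problem is $\Omega(\log n)$ hard even on trees. The algorithm rests on an $O(\log^\varepsilon n)$ approximation for the *Steiner ratio* problem on planar graphs, with groups of arbitrary size.

We also show that $\varepsilon$ cannot be zero. Unless P = NP, even on graphs of treewidth two, the Steiner ratio problem has no constant factor approximation and requirement cut has no $O(\log(n+g))$ approximation.

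## 1 Introduction

Many partitioning problems ask for a cheap set of edges that breaks up prescribed sets of vertices. When these sets are pairs, planarity is known to help a great deal. Much less is known for larger sets. Throughout, $G=(V,E)$ is an undirected graph with $n$ vertices and non-negative edge costs $c_e$, and $X_1,\dots,X_g\subseteq V$ are the groups.

**Requirement cut:** Each group has a requirement $r_i\le |X_i|$, and must meet at least $r_i$ components once the chosen edges are removed. Nagarajan & Ravi [18] introduced this common generalization of multicut, multiway cut, $k$-cut and Steiner multicut. They gave an $O(\log n\cdot\log(gR))$ approximation, and showed that the problem contains set cover even on stars. Gupta et al. [9] improved the guarantee to $O(\log k\cdot\log g)$, where $k=|\bigcup_i X_i|$. Schwartz & Sharoni [21] obtained a bound that is better for very small groups.

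**Steiner ratio cut:** Here we seek one cut that minimizes its cost divided by the number of groups it separates. The problem was studied by Klein et al. [14], and is the greedy step for requirement cut. It has an $O(\log n)$ approximation [18]; see also [13].

**Planar sparsest cut:** When all groups are pairs, the Steiner ratio problem is sparsest cut. For planar graphs, Cohen-Addad et al. [3] gave a $(2+\varepsilon)$ approximation in quasi-polynomial time, and a recent preprint [19] bounds the flow-cut gap by a constant. Replacing a group by pairs, however, loses a factor proportional to its size.

Nagarajan & Ravi asked for better guarantees for requirement cut, and singled out planar graphs. The methods of [18, 9] embed a metric into trees, which costs $\Omega(\log n)$ even on series-parallel graphs [10]. Mallek & Simonov [17] asked which graph classes allow a single logarithm, and achieved it for series-parallel graphs of bounded depth. For planar graphs and unrestricted groups, we know of no published guarantee better than the general ones. The table compares these with our results when $g$ is polynomial in $n$.

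| **Problem on planar graphs** | **Previous ratio** | **This paper** | **NP-hard to achieve (this paper)** |
|---|---|---|---|
| Steiner ratio cut | $O(\log n)$ [18] | $O(\log^\varepsilon n)$ | $O(1)$ |
| Requirement cut | $O(\log^2 n)$ [18, 9] | $O(\log^{1+\varepsilon}n)$ | $O(\log n)$ |

### 1.1 Our Results and Paper Outline

For planar graphs and any fixed $\varepsilon>0$, we approximate the Steiner ratio problem within $O(\log^\varepsilon n)$ (Theorem 1), and requirement cut within $O(\log^\varepsilon n\cdot\log(gR))$ (Theorem 2). Both algorithms are randomized. Their running times are polynomials whose degree depends on $\varepsilon$.

In Section 2 we build a recursive description, of polynomial size, of a family of nearly straight walks in the planar dual. One of these walks gives a constant factor approximate cut. Among any $B$ walks of the family, the faces on which one walk disagrees with all the others have a short boundary, on average.

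In Section 3 we sample walks from this description, top down. The usual analysis of such sampling, due to Garg et al. [8], loses a factor of the depth, which is nearly $\log n$. We show that if a group suffers much of this loss, then one of the short boundaries above tends to separate it. Short boundaries separate few groups, so these groups can be ignored.

Section 4 gives the hardness results for treewidth two (Theorems 3 and 4). By contrast, sparsest cut has a 2-approximation on such graphs [11].

Several ingredients come from earlier work. Top-down rounding over a decomposition was used for sparsest cut in [11, 3], and portals follow Arora [1]. Our first reduction resembles the patching of [3] and Young's decomposition of cycles into quasi-minimizers [23]. The spine in Section 3.2 is the size-biasing device of Lyons et al. [16]. The hardness proof combines a tree recursion in the style of Halperin & Krauthgamer [12] with the edge replacement of Gupta et al. [11].

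## 2 A family of candidate cuts

Sections 2 and 3 concern the Steiner ratio problem on a planar graph. We fix $\varepsilon\in(0,1)$, and hidden constants may depend on it.

### 2.1 Reduction to a nearly straight path

We may assume that $G$ is simple and connected, by merging parallel edges and joining components with edges of cost zero. We may also assume that the optimal ratio is positive and finite, since the other cases are easily detected.

Guess the largest edge cost $c^*$ in an optimal cut. Contract the more expensive edges, delete loops, and give each remaining edge the cost $4(\lfloor |E|c_e/c^*\rfloor+1)$. This loses a factor of at most 2. Let $G^*$ be the planar dual, with every edge subdivided into as many unit edges as its cost. Then $G^*$ is simple and has no triangles. Let $N=O(n^2)$ be an upper bound on its number of vertices, taken large in terms of $\varepsilon$.

Group members are now faces of $G^*$, and cuts are even subgraphs. We add edge sets and walks modulo 2. Let $cov(Z)$ be the number of groups separated by the even subgraph $Z$, and let $\gamma=\max_Z cov(Z)/|Z|$. Then

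$$cov(Z+Z')\le cov(Z)+cov(Z'),\qquad cov(Z)\le\gamma|Z|. \tag{1}$$

Fix shortest paths $P_{uv}$ in $G^*$, breaking ties so that subpaths of chosen paths are chosen.

**Lemma 1** *There is a path $W(0),\dots,W(L)$, from a vertex $a$ to a vertex $b$, that shares no edge or inner vertex with $P_{ab}$, and satisfies $cov(W+P_{ab})\ge\gamma L/2$ and $dist(W(s),W(t))\ge|s-t|/5$ for all $s,t$.*

**Proof:** By (1), some cycle $C$ attains $\gamma$. View it as a closed walk. While the walk is nontrivial, take a minimal subwalk $U$ whose length exceeds twice the distance between its ends, and replace it by the shortest path $P_U$ between them. Each step saves at least $|U|/2$, so $\sum|U|\le2|C|$. Since $C=\sum(U+P_U)$, some $U$ has $cov(U+P_U)\ge\gamma|U|/2$.

By minimality, $|U|\le2|P_U|+3$. A closed walk of length at most 3 vanishes modulo 2, so the ends of $U$ differ and $|U|\le5|P_U|$. Thus $U$ satisfies both inequalities of the lemma.

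Let $W$ be a shortest nontrivial path satisfying both. If an inner vertex of $W$ lay on $P_{ab}$, then by (1) one of the two parts of $W$ would also satisfy them. Finally, $W\ne P_{ab}$ because its coverage is positive. ■

The algorithm guesses $a,b$ and $L$. Delete the edges and inner vertices of $P_{ab}$, and let $\Gamma$ be the component containing $a$ and $b$. Choose the outer face of $G^*$ next to $P_{ab}$, so that $a$ and $b$ lie on the outer face of $\Gamma$. From now on distances are measured in $\Gamma$, and Lemma 1 remains true.

For each face $x$ of $G^*$, fix a curve from $x$ to the outer face that avoids vertices. Let $\chi_x(U)\in\mathbb F_2$ be the parity of its number of crossings with a walk $U$. For a closed walk, $\chi_x$ gives the side of the cut on which $x$ lies.

### 2.2 States and derivations

We use the constants

$$K=8000,\qquad \kappa=2K+3,\qquad d=\lceil(2\kappa+2)/\varepsilon\rceil,\qquad q=2d+2\kappa+3,$$

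and the parameters

$$m=\lceil(1+\log_2N)^{1/d}\rceil,\qquad h=m^d,\qquad H=\lceil5\log_mN\rceil,\qquad\Delta=m^{2q+d+1}.$$

Note that $H=O(h)$, $H\log\Delta=O(\log N)$ and $mH/\Delta=O(m^{-2q})$. Positions along $W$ are called *times*. The construction has three ingredients.

**Regions.** Fix a breadth-first tree of $\Gamma$. For any vertex weights, one can find three root paths whose removal leaves components of at most half the total weight [22]. Repeating this, we find for any vertex set $\Omega$ a union $Sep(\Omega)$ of $O(m)$ root paths such that each component of $\Gamma[\Omega]-Sep(\Omega)$ has at most $|\Omega|/m$ vertices. These components are the *subregions* of $\Omega$. Starting from $V(\Gamma)$, this defines a tree of regions.

A *$\delta$-portal* of $\Omega$ is a vertex of $Sep(\Omega)$ whose depth is divisible by $\delta+1$. Every vertex of $Sep(\Omega)$ is within distance $\delta$ of one.

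**Exposed vertices.** A vertex $w$ is *exposed* if $dist(w,w')\le6\rho$ whenever the ball of radius $\rho$ around $w'$ meets every path from $w$ to $\{a,b\}$. This can be tested in polynomial time. Each $W(\tau)$ is exposed: the path $W$ visits such a ball at times $\tau_1\le\tau\le\tau_2$, and $\tau_2-\tau_1\le10\rho$.

**Masks.** These are short certificates that different parts of a walk stay apart. For each $\rho>0$, a planar graph can be efficiently partitioned into clusters of diameter at most $\rho/20$, so that every ball of radius $\rho/960$ meets at most 18 clusters [2, 6]. Fix such a partition for each power of two $\rho\in[1/8,L]$. A cluster is *near* $w$ if its distance from $w$ is at most $\rho/1000$.

A *$\rho$-window* is a time interval $[8\rho i,8\rho(i+2)]$ with $i$ an integer. A *mask* for it labels each cluster with one of the 17 multiples of $\rho$ in the window. A vertex $w$ *obeys* the mask at time $\tau$ if $\tau$ is outside the window, or if all clusters near $w$ have labels within $2\rho$ of $\tau$. Masks have two properties.

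- **(M1)** If $w,w'$ obey a mask at times in its window that differ by more than $4\rho$, then $dist(w,w')>\rho/1000$. Otherwise the cluster of $w'$ would be near both.
- **(M2)** With probability $\Omega(1)$, a uniformly random mask is obeyed by $W(\tau)$ at every time $\tau$. Indeed, only $O(1)$ clusters are near the part of $W$ in the window. By Lemma 1, the times at which one cluster is near $W$ differ by less than $\rho$, so each cluster has a suitable label.

For each depth $0,\dots,H-1$ and each window meeting $[0,L]$, draw a list of $\Lambda$ independent random masks. Here $\Lambda$ is a large constant times $\log N$. The *index* of a mask is its position in its list.

A *point* $(\tau,w,\delta)$ consists of an integer time, a vertex and an integer *tolerance*. A *state* $\sigma$ consists of two points $(s,u,\delta_s)$ and $(t,v,\delta_t)$, a region $\Omega$, a set of masks, and a parent state. The states therefore form a tree. The *size* of $\sigma$ is $|\sigma|=t-s$, and its *location* is $u$. Every state must satisfy:

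- **(S1)** $|\sigma|>\max(\delta_s,\delta_t)$ and $dist(u,v)\le|\sigma|+2\delta_s+2\delta_t$. If both tolerances are zero, then $u\ne v$.
- **(S2)** For each of its two points $(\tau,w,\delta)$, some exposed vertex within distance $2\delta$ of $w$ obeys all masks of $\sigma$ at time $\tau$.
- **(S3)** Its depth is at most $H$, and the indices of its masks sum to at most $\Lambda$.

The root has the points $(0,a,\lfloor L/\Delta\rfloor)$ and $(L,b,\lfloor L/\Delta\rfloor)$, the region $V(\Gamma)$, and no masks or parent. The *core* of a state is the set of integers $\tau$ with $s+2\delta_s<\tau<t-2\delta_t$. A state with empty core is a *leaf*. Other states have two kinds of *productions*.

- A *descent* has one child. It has the same points and masks, and its region is a subregion of $\Omega$.
- A *split* inserts between 1 and $2m$ new points of tolerance $\delta=\lfloor|\sigma|/\Delta\rfloor$. Their times are distinct multiples of $\delta+1$ in $(s,t)$, and their vertices are $\delta$-portals of $\Omega$. For every $\rho$-window that contains a new time and has $(\delta+1)/8\le\rho\le|\sigma|$, the split selects a mask from the list for that window and the depth of $\sigma$. Consecutive points form the children. Each child inherits the region and masks of $\sigma$, and receives the selected masks whose windows meet its time interval.

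A *derivation* of $\sigma$ chooses a production of $\sigma$, then productions of its children, and so on down to leaves. Its *walk* is the concatenation, over its leaves, of a fixed shortest path in $\Gamma$ between the two vertices of the leaf. By (S1), the walk has length at most $5|\sigma|$. We discard all states and productions that occur in no derivation of the root. Unless stated otherwise, derivations are of the root.

**Lemma 2** *The states and productions can be listed in time $N^{O(1)}$.*

**Proof:** A new point in a split of $\sigma$ has $O(\Delta)$ possible times. Its vertex is within distance $5|\sigma|$ of $u$, which leaves $O(m\Delta)$ portals. A child receives masks exactly for the windows containing one of its own new times, and there are $O(\log\Delta)$ of these.

A state, with all its ancestors, is thus determined by its region, by $\Delta^{O(1)}$ choices at each of at most $H$ steps, and by its sequence of indices. There are at most $2^\Lambda$ sequences of positive integers with sum at most $\Lambda$. This gives $N^{O(1)}$ states. Each has at most $N$ descents and $\Delta^{O(m)}\Lambda^{O(m\log\Delta)}=N^{o(1)}$ splits. ■

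### 2.3 Properties of derivations

A leaf is *exact* if both its tolerances are zero, and *rough* otherwise. An exact leaf has size 1 and contributes a single edge. An *$\ell$-state* is a state of size at most $\ell$ whose parent, if any, has size greater than $\ell$. A state *moves* a face $x$ if $\chi_x$ is not constant on the walks of its derivations. A face moved by a state is also moved by its ancestors.

**Lemma 3**

1. *The rough leaves of a derivation have total size $O(m^{-2q}L)$.*
2. *If two points $(\tau,w,\delta)$ and $(\tau',w',\delta')$ of a derivation do not form a rough leaf, then $dist(w,w')\ge|\tau-\tau'|/K-2\delta-2\delta'$.*
3. *A derivation of any state contains $O(mH)$ $\ell$-states located within distance $64\ell$ of a given vertex.*
4. *If two states of size at most $\ell$ move a common face, their locations are within distance $32\ell$.*

**Proof:** (1) A rough leaf has size at most $3(\delta_s+\delta_t)$. The states of one depth have total size at most $L$, so all tolerances sum to $O(mHL/\Delta)$.

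(2) For the points of an exact leaf, use (S1). Otherwise, let $\sigma$ be the deepest state whose interval contains both times. It is split at a time strictly between them. By (S1), $|\tau-\tau'|$ exceeds the tolerance of that split. Choose $\rho$ with $4\rho<|\tau-\tau'|\le8\rho$. Some $\rho$-window contains both times, and the split selects a mask for it. Each of the two points belongs to a state carrying this mask. Now apply (S2) and (M1).

(3) The tolerances of these states are less than $\ell$. By part 2, their starting times lie in an interval of length $O(\ell)$. At each depth, only $O(1)$ states of size greater than $\ell$ meet this interval, and each has at most $2m+1$ children.

(4) Let the locations be $u$ and $u'$. For each of the two states, take the union of two of its walks that differ on the common face $x$. We get connected subgraphs $Z$ and $Z'$, within distance $5\ell$ of $u$ and $u'$ respectively, each having $x$ inside a bounded face. If they meet, we are done.

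Otherwise one of them, say $Z'$, lies in a bounded face of the other. Take an exposed vertex $w$ within distance $2\ell$ of $u'$. If a shortest path from $u'$ to $w$ meets $Z$, we are again done. If not, $w$ lies in a bounded face of $Z$. Since $a$ and $b$ are on the outer face of $\Gamma$, every path from $w$ to $\{a,b\}$ meets $Z$. Hence $dist(u,w)\le30\ell$. ■

**Lemma 4** *With probability at least $1-1/N$ over the masks, some derivation has a walk $U^*$ with $cov(U^*+P_{ab})\ge\gamma L/4$.*

**Proof:** We follow $W$ and maintain two invariants. Every point $(\tau,w,\delta)$ has $dist(w,W(\tau))\le2\delta$, and $W$ stays in the region of each state during its core.

Consider a non-leaf state $\sigma$. A *touch* is a core time at which $W$ is on $Sep(\Omega)$. If there is no touch, $W$ stays in one subregion during the core, and we descend to it.

Otherwise, divide $[s,t]$ into $m$ equal slices, and select the first and last touch in each slice that has any. Round the selected touches down to multiples of $\delta+1$. For each resulting time, create a point at a portal within distance $\delta$ of the corresponding vertex of $W$. From each required list, take the first mask that $W$ obeys.

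The first invariant is preserved. Tolerances do not increase with depth, so $\delta\le\min(\delta_s,\delta_t)$. The new times therefore lie in $(s+\delta_s,\,t-2\delta_t)$, and (S1) holds. The vertex $W(\tau)$ witnesses (S2). Since $\tau-\delta\le\tau'\le\tau$ when a selected touch $\tau$ is rounded to $\tau'$, the cores of the children to the left of $\tau'$ precede $\tau$, and those to the right follow $\tau$. In particular they lie in the core of $\sigma$, which preserves the second invariant.

If the core of a child contains a touch, the child lies between the two rounded times of that slice. Its size is then at most $|\sigma|/m+\delta\le2|\sigma|/m$. Every other child is a leaf or descends next. A root-to-leaf path has at most $\log_mN$ descents, so its length is at most $H$.

By (M2), the indices along such a path are $O(H\log\Delta)=O(\log N)$ independent geometric variables of bounded mean. Their sum exceeds $\Lambda$ with probability at most $N^{-2}$. There are at most $N$ leaves, so (S3) holds throughout with the stated probability.

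Finally, join the vertex of each point to $W(\tau)$ by a shortest path. This writes $U^*+W$ as a sum of closed walks, one for each rough leaf $\sigma$, of length at most $10|\sigma|$. Lemma 3(1) and (1) complete the proof. ■

### 2.4 Private faces

Let $U_1,\dots,U_B$ be the walks of $B\ge4$ derivations. A face $x$ is *private* to $U_i$ if $\chi_x(U_i)\ne\chi_x(U_j)$ for all $j\ne i$. Let $D_i$ be the set of these faces, and $\partial D_i$ the even subgraph bounding it.

**Lemma 5** $\ \frac1B\sum_i|\partial D_i|=O\big((B^{-1/\kappa}+m^{-2q})L\big)$.

**Proof:** Let $E_i$ be the set of edges contributed to $U_i$ by exact leaves. We first show that every even subgraph $Z$ of $\Gamma$ satisfies

$$|Z|\le(K+1)\,|Z\setminus E_i|. \tag{2}$$

By Lemma 3(2), time is a $K$-Lipschitz function on the vertices of the points of tolerance zero. Extend it to a $K$-Lipschitz function $f$ on $\Gamma$. An edge of $E_i$ with times $\tau,\tau+1$ is the only edge of $E_i$ leaving $\{f\le\tau\}$. If it belongs to $Z$, then some edge of $Z\setminus E_i$ also leaves this set. Each edge leaves at most $K$ such sets, and (2) follows.

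For a face $x$, let $M_x$ be the set of indices $i$ for which $\chi_x(U_i)$ takes the less frequent value, breaking ties arbitrarily. For an edge between faces $x$ and $x'$, the walks that use it an odd number of times are indexed by either $M_x\triangle M_{x'}$ or its complement. Call the edge *light* in the first case and *heavy* in the second.

For an integer $1\le\theta\le B/4$, call $x$ *rare* if $|M_x|\le\theta$. Let $D_i(\theta)$ be the set of rare faces with $i\in M_x$, so that $D_i=D_i(1)$. Let $S(\theta)=\sum_i|\partial D_i(\theta)|$. Let $C_\theta$ consist of the edges with exactly one rare side, and the heavy edges with two rare sides.

An edge of $C_\theta$ lies in at most $2\theta$ of the boundaries $\partial D_i(\theta)$. Any other edge of $\partial D_i(\theta)$ is light with two rare sides, so $U_i$ uses it. All these boundaries lie in $\Gamma$, since no walk uses an edge outside $\Gamma$. Let $F=O(Bm^{-2q}L)$ be the total length contributed by rough leaves. Then (2) gives

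$$S(\theta)\le(K+1)\big(2\theta|C_\theta|+F\big). \tag{3}$$

Put $\Phi(\theta)=|C_1|+\dots+|C_\theta|$. An edge counted here that is not in $C_\theta$ is light with two rare sides. It is counted at most $|M_x\triangle M_{x'}|$ times, which equals its contribution to $S(\theta)$. Hence

$$\Phi(\theta)\le\theta|C_\theta|+S(\theta)\le\kappa\theta|C_\theta|+(K+1)F.$$

For $\Psi=\Phi-(K+1)F$, this says $\Psi(\theta-1)\le\big(1-\frac1{\kappa\theta}\big)\Psi(\theta)$.

No edge is counted in $\Phi(\lfloor B/4\rfloor)$ more often than it is used. For a heavy edge, this is because one rare side forces at least $B/4$ users. So $\Phi(\lfloor B/4\rfloor)\le5BL$. Multiplying the inequalities for $\theta=2,\dots,\lfloor B/4\rfloor$ gives $|C_1|=O(B^{1-1/\kappa}L+F)$. Now apply (3) with $\theta=1$. ■

## 3 Algorithm for planar graphs

A *law* gives each non-leaf state a distribution of full support on its productions. Independent choices from these distributions produce a random derivation, whose walk we denote by $U$. The derivation *separates* a group if $U+P_{ab}$ does. For a state or production $o$, let $y(o)$ be the probability that it occurs, and let $y(A)=\sum_{o\in A}y(o)$. Sections 3.1 to 3.3 prove the following.

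**Lemma 6** *Given a law, one can compute in randomized polynomial time a set $A_X$ of states and productions for each group $X$, such that with high probability:*

1. *Every derivation that separates $X$ contains an element of $A_X$.*
2. *$\sum_Xy(A_X)\le\alpha\cdot E[cov(U+P_{ab})]+\gamma L/16$, where $\alpha=O(m^{2\kappa+2})=O(\log^\varepsilon n)$.*

With $C$ a sufficiently large constant, we set

$$\beta=m^{2\kappa},\qquad\lambda=\frac1{8q\beta},\qquad J_0=C\log m,\qquad Q=(4q+4)^dJ_0,\qquad\alpha=\frac{CmQ}\lambda.$$

### 3.1 An upper bound for a single group

Fix a group $X$ and a member $x_0$. For a walk $U'$, let $Y(U')=(\chi_x(U')+\chi_{x_0}(U'))_{x\in X}$. A derivation separates $X$ exactly when $Y(U)\ne Y(P_{ab})$. Let $\psi$ be the probability of this event. Let $Y_\sigma$ be the value of $Y$ on a random derivation of $\sigma$, and let $p_\sigma=1-\max_\mu Pr[Y_\sigma=\mu]$.

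We use two facts about sums of independent random vectors over $\mathbb F_2$. First, the largest point probability of a sum is at most that of any summand. Second, if summand $i$ has all point probabilities at most $1-e_i$, where $e_i\le1/2$, then for every $\mu$,

$$Pr[\text{sum}\ne\mu]\ge\tfrac12\Big(1-\prod_i(1-2e_i)\Big). \tag{4}$$

For two summands, the probability of a given sum is at most $(1-e_1)(1-e_2)+e_1e_2$. The general case follows by induction.

By sampling, we find for each state a vector $\mu_\sigma$ that is the most likely value of $Y_\sigma$ whenever $p_\sigma\le1/3$. Also by sampling, we declare some productions *hot*. A production $\pi$ of $\sigma$ is hot if $Pr[Y_\sigma\ne\mu_\sigma\mid\pi]>\lambda$, and is not hot if this probability is below $\lambda/2$. Polynomially many samples achieve all this with high probability, and we assume that they do.

**Claim 1** *A derivation of $\sigma$ with no hot production has value $\mu_\sigma$. Moreover, if $\eta_\sigma$ is the probability that a derivation of $\sigma$ has a hot production, then $p_\sigma\ge\lambda\eta_\sigma/2$.*

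**Proof:** We use induction from the leaves. If $\pi$ is not hot, each child $c$ has $p_c\le\lambda$. So all children take their values $\mu_c$ simultaneously with probability at least $1-(2m+1)\lambda>\lambda$. This forces $\sum_c\mu_c=\mu_\sigma$, and the first statement follows.

Given such a production, (4) and concavity show that $Y_\sigma\ne\mu_\sigma$ has probability at least

$$\tfrac12\Big(1-\prod_c(1-\lambda\eta_c)\Big)\ge\tfrac\lambda2\Big(1-\prod_c(1-\eta_c)\Big).$$

Given a hot production, it has probability at least $\lambda/2$. Thus $Pr[Y_\sigma\ne\mu_\sigma]\ge\lambda\eta_\sigma/2$. Either the left side equals $p_\sigma$, or $p_\sigma>1/3$. ■

If $\mu_{root}\ne Y(P_{ab})$, then $\psi\ge1/3$. In this case we take $A_X=\{root\}$, so $y(A_X)\le\alpha\psi$.

Otherwise, attach each hot production as a sink below its state in the tree of states, and give every node $o$ the capacity $y(o)$. Let $A_X$ be a minimum node cut between a source above the root and the sinks. Claim 1 gives part 1 of Lemma 6.

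Take a maximum flow, whose value is $z=y(A_X)$. Whenever a hot production $\pi$ occurs, *mark* it independently with probability $f_\pi=\text{flow}(\pi)/y(\pi)$. Put $f_\pi=0$ for the other productions. The expected number of marks in a derivation of $\sigma$ is then $z_\sigma=\text{flow}(\sigma)/y(\sigma)\le1$.

Call $X$ *hard* if $y(A_X)>\alpha\psi$. It remains to show that the values $z$ of the hard groups sum to at most $\gamma L/16$.

### 3.2 Following a random mark

Fix a hard group. The *branches* of a production $\pi$ are its children $c$, with weights $z_c$, and its own mark, with weight $f_\pi$. Their total weight is $z_\pi\le2m+2$.

The *spine* from a state $\sigma$ with $z_\sigma>0$ is the following random descent. Choose a production $\pi$ with probability $Pr[\pi]z_\pi/z_\sigma$. Choose one of its branches in proportion to weight. Continue from that branch until a mark is chosen. Then complete all branches off the spine independently, by the original law. Write $Pr^*$ for the resulting distribution.

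The transition probabilities telescope. So a marked derivation of $\sigma$, together with a specified one of its marks, has $Pr^*$-probability equal to its original probability divided by $z_\sigma$.

If a step chooses its branch with conditional probability $e^{-J}$, we call $J$ the *information* of the step. The other branches of that step contain, in expectation,

$$z_\pi(1-e^{-J})\le(2m+2)\min(1,J) \tag{5}$$

marks. The probability that a derivation of $\sigma$ has a mark equals $z_\sigma E^*[1/\text{number of marks}]$. Condition on the spine, and apply (5), Jensen's inequality and Claim 1. This gives

$$p_\sigma\ge\frac{\lambda z_\sigma}{2(1+(2m+2)H)},\qquad p_\sigma\ge\frac{\lambda z_\sigma\cdot Pr^*[\text{total information}\le Q]}{2(1+(2m+2)Q)}. \tag{6}$$

**Claim 2** *Let $\mathcal S$ be a set of states and marks such that each derivation of $\sigma$ offers at most $k$ of them. The spine from $\sigma$ reaches an element of $\mathcal S$ with accumulated information at least $J_0$ with probability at most $ke^{-J_0}$.*

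**Proof:** Sample in advance, at every state, the production that the spine would choose there, using any production where $z_\sigma=0$. These choices determine a derivation. Given this derivation, the spine reaches an element with accumulated information $J$ with probability $e^{-J}$. ■

For $0\le j\le h$, let $\ell_j=2^{-j}L$, and let $\omega_j$ be the set of productions used at states of size greater than $\ell_j$. Thus $\omega_0$ is empty and $\omega_h$ is the whole derivation. Given $\omega_j$, the derivations of its $\ell_j$-states are independent. Under the original law, define

$$\psi_j=Pr[X\text{ is separated}\mid\omega_j],\qquad\nu_j=E[\text{number of marks}\mid\omega_j].$$

Now follow the spine from the root. Let $\sigma_j$ be its $\ell_j$-state, if it has one. Let $J(j)$ be the information accumulated on reaching $\sigma_j$, or the total information if the spine ends earlier. An $\ell_j$-state $\sigma$ is *clear* if no state of size at most $\ell_j$ moves both $x_0$ and a face moved by $\sigma$. In particular, a clear state does not move $x_0$.

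**Claim 3** *With $Pr^*$-probability at least $3/5$, all of the following hold.*

- *(a) $J(h)>Q$.*
- *(b) $\nu_j\le\nu^*:=1+10(2m+2)H$ for all $j$.*
- *(c) $\psi_j<\lambda$ whenever $J(j)\le Q$.*
- *(d) $J(j+1)-J(j)\le J_0$ for all $j$, and $\sigma_j$ is clear whenever it exists and $J(j)\ge J_0$.*

**Proof:** We show that each part fails with probability at most $1/10$. For (a), use (6) together with $p_{root}\le\psi<z/\alpha$.

For (b), condition on the spine. The expected number of marks off the spine, given $\omega_j$, is a non-negative martingale in $j$. It is at least $\nu_j-1$, and by (5) its mean is at most $(2m+2)H$. Apply Doob's maximal inequality.

For (c), apply the same argument to the branches that leave the spine while its accumulated information is at most $Q$. Except with probability $1/20$, every $j$ with $J(j)\le Q$ has $\nu_j\le\nu':=1+20(2m+2)Q$. Let $j^*$ be the first index with $\psi_{j^*}\ge\lambda$. Under the original law it exists with probability at most $\psi/\lambda$. Under $Pr^*$, the probability of each value of $\omega_{j^*}$ is multiplied by $\nu_{j^*}/z$. Hence

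$$Pr^*[j^*\text{ exists and }\nu_{j^*}\le\nu']\le\frac{\nu'\psi}{\lambda z}\le\frac1{20}.$$

For (d), a derivation of $\sigma_j$ has at most one state of size greater than $\ell_{j+1}$ at each depth. So there are $O(mH)$ places where the spine can end early or reach $\sigma_{j+1}$. Also, by Lemma 3(4), all $\ell_j$-states that are not clear are located within distance $64\ell_j$ of one fixed vertex. By Lemma 3(3), a derivation contains $O(mH)$ of them. Claim 2 bounds the total failure probability by $O(hmH)e^{-J_0}\le1/10$. ■

### 3.3 Bounding the hard groups

A *grid* is a subset of $\{0,\dots,h\}$ of the form $\{im^{k+1}+lm^k:0\le l\le m\}$, with $0\le k<d$. A *schedule* is a sequence $j_0<\dots<j_q$ inside one grid. There are $O(m^{d+q+1})$ schedules.

Given a schedule, we define the random *ensemble* of walks grown from $\omega_{j_k}$. For $k=q$, it is the walk of one random completion. For $k<q$, take $\beta$ independent samples of $\omega_{j_{k+1}}$ given $\omega_{j_k}$, and pool the ensembles grown from them. Sampling $\omega_{j_0}$ and growing its ensemble gives $B=\beta^q$ walks $U_1,\dots,U_B$. By symmetry and Lemma 5, the private faces of $U_1$ satisfy

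$$E[cov(\partial D_1)]\le\gamma\cdot E|\partial D_1|=O(m^{-2q}\gamma L). \tag{7}$$

This experiment does not depend on the group. We will charge the hard groups to it.

Call $\omega_j$ *settled*, with value $\xi\in\mathbb F_2^X$, if given $\omega_j$ we have $\chi_x(U)=\xi_x$ for all $x\in X$ with probability at least $1-2\lambda$. Suppose that $\omega_{j_i}$ is settled with value $\xi$, where $i<q$. For $k\ge i$ and a possible value $\omega$ of $\omega_{j_k}$, let $V_k(x,\omega)$ be the probability that some walk in the ensemble grown from $\omega$ has $\chi_x\ne\xi_x$. A member $x$ is *risky* at $\omega_{j_i}$ if $V_i(x,\omega_{j_i})>4\beta\lambda=1/(2q)$.

**Claim 4** *The $Pr^*$-probability is at most $1/10$ that, for some schedule and some $i<q$, the following all hold: $\omega_{j_i}$ is settled; $J(j_{k+1})-J(j_k)\ge J_0$ for every $k<q$; and $\sigma_{j_q}$ exists and moves a member that is risky at $\omega_{j_i}$.*

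**Proof:** Fix the schedule, the index $i$ and a settled $\omega_{j_i}$. We define when a state of size at most $\ell_{j_k}$ is *$k$-rich*. It is $q$-rich if it moves a risky member. For $k<q$, it is $k$-rich if its subtree in the tree of states contains $2\beta$ states that are $(k+1)$-rich, with locations pairwise more than $64\ell_{j_{k+1}}$ apart.

We show by downward induction that a $k$-rich state moves all members of a set $T$ of $(2\beta)^{q-k}$ risky members such that, for every possible value $\omega$ of $\omega_{j_k}$,

$$\frac1{|T|}\sum_{x\in T}V_k(x,\omega)\le2\beta\cdot p(T,\omega). \tag{8}$$

Here $p(T,\omega)$ is the probability, given $\omega$, that $\chi_x(U)\ne\xi_x$ for some $x\in T$.

The case $k=q$ is immediate. For $k<q$, let $T$ be the union of the sets $T_1,\dots,T_{2\beta}$ of the $(k+1)$-rich states. By Lemma 3(4), no state of size at most $\ell_{j_{k+1}}$ moves faces in two of these sets. So the sets are disjoint, and their values are independent given $\omega'=\omega_{j_{k+1}}$. A union bound gives $V_k(x,\omega)\le\beta E[V_{k+1}(x,\omega')\mid\omega]$. The left side of (8) is therefore at most

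$$\beta E\Big[\frac1{2\beta}\sum_l\min\big(1,2\beta p(T_l,\omega')\big)\Big]\le\beta E\Big[\min\Big(1,\sum_lp(T_l,\omega')\Big)\Big]\le2\beta E\Big[1-\prod_l\big(1-p(T_l,\omega')\big)\Big].$$

The last expression is $2\beta p(T,\omega)$, which proves (8).

For $k=i$ and the settled $\omega_{j_i}$, the right side of (8) is at most $4\beta\lambda$. This contradicts the definition of risky, so no state is $i$-rich.

Suppose that $\sigma_{j_q}$ is $q$-rich. Then for some $k\in[i,q)$, the state $\sigma_{j_{k+1}}$ is $(k+1)$-rich while $\sigma_{j_k}$ is not $k$-rich. Take a maximal separated family among the $(k+1)$-rich states in the subtree of $\sigma_{j_k}$. It shows that $\sigma_{j_{k+1}}$ is located within distance $64\ell_{j_{k+1}}$ of one of fewer than $2\beta$ vertices, which are determined by $\omega_{j_k}$ and $\sigma_{j_k}$.

Given $\omega_{j_k}$ and $\sigma_{j_k}$, the spine continues as a spine from $\sigma_{j_k}$. By Lemma 3(3) and Claim 2, it reaches such a location with further information at least $J_0$ with probability $O(\beta mH)e^{-J_0}$. Summing over $i$, $k$ and all schedules gives $m^{O(1)}e^{-J_0}\le1/10$. ■

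For a fixed schedule, call an $\ell_{j_q}$-state $\sigma$ of the derivation *good* if:

- $\omega_{j_0},\dots,\omega_{j_q}$ are all settled with the same value, and $\nu_{j_q}\le\nu^*$;
- $\sigma$ is clear, and moves no member that is risky at any of $\omega_{j_0},\dots,\omega_{j_{q-1}}$.

The good states are determined by $\omega_{j_q}$. Let $z_{good}$ be the sum of their values $z_\sigma$.

**Claim 5** $\ \sum_{\text{schedules}}E[z_{good}]\ge z/2$.

**Proof:** For each schedule, $Pr^*[\sigma_{j_q}\text{ exists and is good}]=E[z_{good}]/z$. So it suffices to find a schedule that makes $\sigma_{j_q}$ good whenever the conclusions of Claim 3 hold and the event of Claim 4 does not.

The function $\min(J(j),Q)$ rises from 0 to $Q$ in steps of at most $J_0$. We assert that some grid has $2q+3$ points at which its successive increases are all at least $J_0$. Suppose not, and consider a grid on each step of which the function rises by at most $T\ge J_0$. Cut this grid greedily into pieces of increase at least $J_0$. There are at most $2q+1$ pieces, each of increase at most $2T$, and a remainder of increase less than $T$. So the total increase is at most $(4q+3)T$. Induction over the $d$ grid spacings gives $Q\le(4q+3)^dJ_0$, a contradiction.

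Discard the first and last of the $2q+3$ points. Each remaining $j$ has $J_0\le J(j)<Q$. Hence $\sigma_j$ exists and is clear, and $\psi_j<\lambda$. By (6), $\sigma_j$ moves some member $x$. By clearness, $\chi_x(U)$ and $\chi_{x_0}(U)$ are independent given $\omega_j$. Their sum takes a fixed value with probability more than $1-\lambda$, so the same is true of $\chi_{x_0}(U)$.

Thus $\omega_j$ is settled, and its value is either $(\chi_x(P_{ab}))_{x\in X}$ or the complementary vector. Some $q+1$ of the $2q+1$ points have the same value, and they form the required schedule. ■

**Claim 6** *For each schedule, $Pr[\partial D_1\text{ separates }X]=\Omega\big(\frac\lambda{mH}\big)\cdot E[z_{good}]$.*

**Proof:** Condition on the value $\omega_{j_q}$ for the derivation of $U_1$, and suppose $z_{good}>0$. Let $\xi$ be the settled value, and $X'$ the set of members moved by good states.

A good state $\sigma$ moves no member outside $X'$, so its values on $X'$ determine $Y_\sigma$. Their point probabilities are therefore at most $1-p_\sigma$. Apply (4) with the first bound in (6), noting that $z_{good}\le\nu^*$. With probability $\Omega(\lambda z_{good}/(mH))$, some $x\in X'$ has $\chi_x(U_1)\ne\xi_x$. By clearness, this is independent of the event $\chi_{x_0}(U_1)=\xi_{x_0}$, which has probability at least $1-2\lambda$.

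Suppose both events occur, and fix such an $x$. Now sample the other walks. Since $x$ is not risky, those that branch off from $U_1$ at $\omega_{j_i}$ include a walk with $\chi_x\ne\xi_x$ with probability at most $1/(2q)$. A fixed walk branching off at $\omega_{j_0}$ has $\chi_{x_0}\ne\xi_{x_0}$ with probability at most $2\lambda$. So with probability at least $1/4$, we have $x\in D_1$ and $x_0\notin D_1$. ■

Sum Claims 5 and 6 over the hard groups, and apply (7):

$$\sum_{X\text{ hard}}y(A_X)=O\Big(\frac{mH}\lambda\cdot m^{d+q+1}\cdot m^{-2q}\gamma L\Big)=O\big(m^{2d+2\kappa+2-q}\gamma L\big)=O(\gamma L/m).$$

This is at most $\gamma L/16$ for large $N$, which proves Lemma 6.

### 3.4 The Steiner ratio problem

We find a good law by multiplicative weights [7]. Each derivation starts with weight 1. In each round, apply Lemma 6 to the distribution proportional to the weights. The *payoff* of a derivation is the sum, over all groups $X$, of the number of elements of $A_X$ that it contains. Let $M\ge10$ be a polynomial upper bound on payoffs. Multiply the weight of each derivation by $(1+1/M)^{\text{payoff}}$.

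The weight of a derivation is always a product of factors attached to its states and productions. So each distribution is a law, and it can be computed bottom up in polynomial time.

By part 1 of Lemma 6, the derivation of Lemma 4 has payoff at least $\gamma L/4$ in every round. If $\bar r_t$ is the expected payoff in round $t$, the total weight grows in that round by a factor of at most $1+(e-1)\bar r_t/M$. There are at most $\exp(N^{O(1)})$ derivations, so after $T$ rounds,

$$\frac{T\gamma L}{4(M+1)}\le N^{O(1)}+\frac{e-1}M\sum_t\bar r_t.$$

We have $\gamma L\ge1/2$, because $W+P_{ab}$ separates a group and has length at most $2L$. Hence, for a polynomial $T$, some round has $\sum_Xy(A_X)=\bar r_t\ge\gamma L/8$. In that round, part 2 of Lemma 6 gives $E[cov(U+P_{ab})]\ge\gamma L/(16\alpha)$.

Coverage is at most $g$, so with high probability, polynomially many samples include a cut with at least half this expected coverage. Every sampled cut has length at most $6L$. The algorithm samples in every round, for every guess of $c^*,a,b,L$, and returns the best cut found. We have obtained the following.

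**Theorem 1** *For every fixed $\varepsilon>0$, there is a randomized polynomial time algorithm that, with high probability, finds an $O(\log^\varepsilon n)$ approximate solution to the Steiner ratio problem on planar graphs.*

### 3.5 Approximating requirement cut

We use the greedy algorithm of Nagarajan & Ravi [18], and recall its analysis to confirm that planarity is preserved. The *residual requirement* of a group is the number of additional components it must meet. Let $\phi$ be the sum of the residual requirements. In each phase, apply Theorem 1 to every current component, with the unsatisfied groups restricted to that component. Remove the cut of best ratio.

An optimal solution, of cost $OPT$, breaks the current components into pieces whose boundaries cost at most $2\cdot OPT$ in total. If a group meets $k\ge2$ pieces of one component, then $k$ of these boundaries separate it. So their coverages sum to at least $\phi$, and one of them has ratio at most $2\cdot OPT/\phi$.

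A cut that separates $k$ unsatisfied groups lowers $\phi$ by at least $k$. Initially $\phi\le gR$, and summing the harmonic series gives our main result.

**Theorem 2** *For every fixed $\varepsilon>0$, there is a randomized polynomial time algorithm that, with high probability, finds an $O(\log^\varepsilon n\cdot\log(gR))$ approximate solution to requirement cut on planar graphs.*

## 4 Hardness for treewidth two

Graphs of treewidth two are planar. We show that on these graphs the factor $\log^\varepsilon n$ cannot be replaced by a constant. The notation of this section is independent of the previous ones.

We start from Feige's maximum coverage instances [4], in the regular form given in [5]. For every $\zeta>0$ there is a constant $f$ for which the following is NP-hard. The input has $fk$ sets, each containing a $1/k$ fraction of the elements, and each element lies in $f$ sets. One must distinguish between two cases.

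- **Yes:** some $k$ sets cover all elements.
- **No:** for every $x$, any $xk$ sets cover at most a $1-e^{-x}+\zeta$ fraction of the elements.

The result in [5] is stated for $x$ up to an arbitrary constant. This suffices, since the bound is trivial for $x\ge\ln(1/\zeta)$.

### 4.1 The Steiner ratio problem

Fix an integer $D\ge20$, and let $\zeta=1/(8D^4)$. Let $T$ be a tree of height $D$ in which each internal node has one child for each set. Define a random set $\mathcal L$ of leaves as follows. Start at the root. At every internal node reached, choose an independent uniform element, and proceed to the $f$ children whose sets contain it. A node of depth $j$ is reached with probability $k^{-j}$.

For a subtree $T'$ containing the root, let $n_j$ be its number of nodes of depth $j$, divided by $k^j$. Its *weight* is $w=n_1+\dots+n_D$. In the Yes case, repeating the cover gives a subtree of weight $D$ that always meets $\mathcal L$.

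**Claim 7** *In the No case, $T'$ meets $\mathcal L$ with probability at most $20w/D^2$.*

**Proof:** For $v\in T'$, let $p_v$ be the probability of reaching a leaf of $T$ in $T'$ below $v$, given that $v$ is reached. Put $p_v=0$ outside $T'$. For an internal node $v$, let $x_v$ be the sum of $p_c/k$ over its children. Then $p_v\le x_v$.

Choosing each set $c$ independently with probability $p_c$ covers an expected fraction $p_v$ of the elements. So Jensen's inequality gives $p_v\le1-e^{-x_v}+\zeta$. Together these imply $x_v\ge p_v+p_v^2/2-2\zeta$.

Let $M_j$ be the sum of $p_v/k^j$ over depth $j$. Then $M_j\le n_j$ and $M_j\le M_{j+1}$. We must bound $M_0$, so we may assume $M_0>w/D^2$. For $1\le j<D$, the Cauchy-Schwarz inequality and the choice of $\zeta$ give

$$M_{j+1}\ge M_j+\frac{M_j^2}{2n_j}-2\zeta n_j\ge M_j+\frac{M_j^2}{4n_j}.$$

Hence $1/M_j-1/M_{j+1}\ge1/(5n_j)$. Summing, we get $1/M_0\ge(D-1)^2/(5w)$. ■

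Put $C=f^D$ and $\eta=20/(CD^2)$. We build a gadget from $T$, with its root $s$ and a new vertex $t$.

- The tree edge entering a node of depth $j$ costs $(fk)^{-j}$, and each leaf is joined to $t$ at cost $(fk)^{-D}$. These costs form a unit flow from $s$ to $t$.
- Each node of depth $j\ge1$ has a further edge to $t$, of cost $\eta k^{-j}$.
- The groups are the sets $\mathcal L\cup\{t\}$, weighted by their probabilities.

In the Yes case, an $s$-$t$ cut of cost $1+\eta D$ separates all groups.

In the No case, consider a set $S$ with $t\notin S$. Let $I$ be the cost of the tree edges whose lower end alone is in $S$. Let $w$ be the weight of the component of $s$ in $T[S]$, or 0 if $s\notin S$. By flow conservation, $c(\partial S)\ge1_{s\in S}+2I+\eta w$. Each leaf in $S$ belongs to that component or lies below an edge counted in $I$. By Claim 7, the separated weight is at most

$$20w/D^2+CI\le C\big(c(\partial S)-1_{s,t\text{ separated}}\big). \tag{9}$$

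Let $G_0$ be a single edge $st$ of cost 1. Obtain $G_i$ from the gadget by replacing each edge $e$ with a copy of $G_{i-1}$, whose costs and group weights are multiplied by $c_e$. The gadget's own groups are kept. The gadget has treewidth two even with an added edge $st$, so each $G_i$ has treewidth at most two.

In the No case, the bound on the right of (9) holds for every $G_i$. Indeed, on adding it over the gadget and all the copies, the terms for the cut edges of the gadget cancel. In the Yes case, using the good cut recursively in the cut edges costs $(1+\eta D)^i$ and separates weight at least $i$. For $i=\lceil CD/20\rceil$, this cost is less than 8.

For fixed $D$, this graph has polynomial size and constant total group weight. The weights have a polynomially bounded common denominator, so they can be replaced by multiplicities. Dividing all costs by 8 and taking $D\ge160\alpha$ gives the following.

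**Theorem 3** *For every constant $\alpha\ge1$ there is a constant $a>0$ such that, on connected graphs of treewidth two, it is NP-hard to distinguish between these cases:*

- *Some cut of cost at most 1 separates at least a fraction $a$ of the groups.*
- *Every cut $\partial S$ separates at most a fraction $a\cdot c(\partial S)/\alpha$ of the groups.*

*In particular, unless P = NP, the Steiner ratio problem has no constant factor approximation on these graphs.*

### 4.2 Requirement cut

We combine Theorem 3 with the hardness of set cover [20]. A formula of length $\ell$ can be mapped in polynomial time to a set cover instance and a number $\tau_0$. The minimum cover size $\tau$ is at most $\tau_0$ if the formula is satisfiable, and $\Omega(\tau_0\log\ell)$ otherwise. Apply both reductions to the same formula, with $\alpha\ge3$. Let $u$ be the number of elements in the set cover instance, and $g_0$ the number of groups in the instance of Theorem 3.

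For each set $j$, create a *block* of $M=\lceil(\ln\alpha)/a\rceil$ disjoint copies of the graph of Theorem 3. A *tuple* consists of one group from each copy, together with the two ends of a new isolated edge of cost $\alpha M/g_0^M$, created for that tuple. The tuple is *broken* if any of its $M+1$ parts becomes disconnected.

For an element $e$, choose one tuple from each block whose set contains $e$. Their union is a group of the new instance, with requirement one more than its number of parts. This requirement is met exactly when one of the tuples is broken.

We do not use all such choices. For each $e$, we use a family of choices that meets every product set of density at least $1/(2u)$. Linial et al. [15] construct such a family deterministically, in time polynomial in $u$, the number of blocks and $g_0^M$.

In the Yes case, cut every copy in a block, and then cut the isolated edges of the tuples that remain unbroken. This costs at most $M+(1-a)^M\alpha M\le2M$. Doing so for the blocks of a minimum cover gives a solution of cost at most $2M\tau_0$.

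In the No case, take a feasible solution that spends $c_j$ in block $j$ and breaks a fraction $b_j$ of its tuples. Summing Theorem 3 over the resulting components of each copy gives

$$b_j\le c_j\max\Big(\frac{2a}\alpha,\frac1{\alpha M}\Big)\le\frac{2(1+\ln\alpha)}{\alpha M}\,c_j.$$

The unbroken choices for an element $e$ form a product set, so feasibility implies $\prod_{j\ni e}(1-b_j)<1/(2u)$. Picking each set $j$ with probability $b_j$ then gives a cover with probability at least $1/2$. Hence $\sum_jb_j\ge\tau/2$, and the solution costs $\Omega\big(\frac\alpha{\log\alpha}M\tau_0\log\ell\big)$.

Finally, pad the formula before the set cover reduction so that $\ell$ exceeds the size of a block. The new instance then has size $\ell^{O(1)}$, with an exponent independent of $\alpha$. The gap is $\Omega\big(\frac\alpha{\log\alpha}\log(n+g)\big)$ with an absolute hidden constant, and $\alpha$ is arbitrary.

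**Theorem 4** *For every constant $A$, it is NP-hard to approximate requirement cut within $A\log(n+g)$ on graphs of treewidth two.*

## 5 Conclusions

With polynomially many groups, requirement cut on planar graphs can be approximated within $O(\log^{1+\varepsilon}n)$ for every fixed $\varepsilon>0$, while $O(\log n)$ is NP-hard to achieve. We have not determined how fast the extra factor must grow. Our reduction uses requirements larger than two, so it says nothing about Steiner multicut.

It would also be interesting to extend Theorem 1 to graphs that exclude a fixed minor. The analysis in Section 3 uses planarity only through the construction of Section 2, so the task is to build such a family of cuts without a planar dual.
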